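\documentclass[12pt,notitlepage]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Leb}{\operatorname{Leb}}

\begin{document}

\title{An Entropy Threshold for Learning Finite-State Aggregate Shocks from One Cross-Section}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the law of an aggregate shock can be estimated from one cross-section, without any time series of that shock. Agents move among finitely many states. Their transitions depend on a hidden ergodic regime with finitely many values, and on a recorded continuous shock that is independent of the regime. The law of motion of the population distribution is known, contracting and invertible, and satisfies a rank condition. If the entropy rate of the regime is below the rate at which the law of motion contracts volume, then a single estimator is consistent for the whole law of the regime. If it is above, no estimator is consistent over a continuum of parameter values, even with a census. When transitions do not depend on the population distribution we also find, apart from boundary cases, how much history $n$ observations reveal below the threshold. To first order it is the last $\log n/(2\chi_j)$ regimes, where $\chi_j$ is a Lyapunov exponent selected by the entropy. For Markov regimes with positive transition probabilities, the efficiency bound is then that of a time series of this length, and it is attained.

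\medskip
Keywords: aggregate shocks, data combination, entropy, Lyapunov exponents, stable convergence
\end{abstract}

\section{Introduction}

The choices of forward looking agents depend on the law of the aggregate shocks they face, and a survey taken at one date sees only one realization of these shocks. The resulting difficulty was pointed out by Chamberlain (1984). Hahn, Kuersteiner and Mazzocco (2020) show that it can leave structural parameters unidentified in a cross-section, and they propose to add a long time series of the shocks. The limit theory for the combined data is in Hahn, Kuersteiner and Mazzocco (2016) and, for mixingales, in Hahn, Kuersteiner and Mazzocco (2019; henceforth HKM2019).

This program starts from the premise that a cross-section cannot reveal the process behind the aggregate shocks. The premise holds in the model of HKM2019, where outcomes depend on the current shock alone. However, employment, wealth and technology adoption are persistent, so that their distribution today depends on all past shocks. Many aggregate shocks, such as the regimes of Hamilton (1989), are also never recorded. It is therefore important to know when a time series of the shock is indispensable.

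This paper answers the question for a class of economies with finitely many individual states and finitely many hidden regimes. With $d+1$ individual states, a cross-section of any size measures just $d$ population shares. It may seem that $d$ numbers cannot identify the law of a stochastic process. We show that whether they do is decided by comparing two rates. One is the entropy rate $h$ of the regime. The other is the rate $\chi$ at which the law of motion of the shares contracts volume. If $h<\chi$, a growing stretch of past regimes can be recovered without error, and the law of the regime can be estimated nonparametrically. If $h>\chi$, consistent estimation over a continuum of parameter values is impossible. This result allows equilibrium feedback from the shares to individual transitions.

Without feedback we obtain the exact length of the recovered history. Let $\chi_1\le\dots\le\chi_d$ be the contraction rates in the $d$ directions, and suppose that $\chi_1+\dots+\chi_{j-1}<h<\chi_1+\dots+\chi_j$. Put $\tau_n=\log n/(2\chi_j)$. The last $(1-\epsilon)\tau_n$ regimes can be recovered from $n$ observations. If the regime is strongly mixing, the regimes older than $(1+\epsilon)\tau_n$ are asymptotically independent of the data. In this sense the cross-section contains a time series of length $\tau_n$.

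All results require a known law of motion that is contracting and invertible. They also require a second aggregate shock that is continuous, recorded and independent of the regime, and that satisfies a rank condition. This shock may be scalar and arbitrarily weak. By itself it carries no information about the regime. Its role is to rule out coincidences between the effects of different histories.

The closest earlier work is in fractal geometry. Peres, Simon and Solomyak (2006) show that the comparison of entropy and contraction decides whether the stationary law of a randomly perturbed linear system on the line is absolutely continuous. Jordan, Pollicott and Simon (2007), building on Falconer (1988), obtain dimension and absolute continuity results for affine systems in higher dimensions. The index $j$ above is the one in the dimension formula of Kaplan and Yorke (1979); see also Ledrappier and Young (1988). These papers describe the geometry of a given measure. Here the law of the regime is unknown and the state is observed with sampling error. To our knowledge the estimation threshold, the length $\tau_n$ and the efficiency bound are new. In econometrics, Andrews (2005) and Kuersteiner and Prucha (2013) conduct inference conditional on common shocks, and Liu and Plagborg-M\o ller (2023) combine macro series with repeated cross-sections.

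The proofs have three parts. First, we treat the economy as a random tree code whose randomness is the recorded shock. Falconer's covering argument and a universal code give a rule that decides from the data how many past regimes it can report. Second, above the threshold, a second moment bound shows that the distributions of the data under different regime laws are dominated by one measure. Finally, to bound the recoverable history, we show that two draws from the posterior of the older regimes have a joint law that is absolutely continuous with respect to that of two draws from the prior.

\section{Model and Motivating Example\label{Model}}

The hidden regime is $\nu_t\in\{1,\dots,m\}$ and the recorded shock is $z_t\in Z=[0,1]^p$, for $t\in\mathbb Z$. Agent $i$ has a state $y_{i,t}\in\{0,\dots,d\}$. The population shares form a row vector $\mu_t$ in the simplex $X\subset\mathbb R^{d+1}$. Agents move with transition matrix $P(\mu_{t-1},\nu_t,z_t)$, so that
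\begin{equation}
\mu_t=\Phi(\mu_{t-1};\nu_t,z_t),\qquad \Phi(x;a,z)\equiv xP(x,a,z).\label{motion}
\end{equation}
We say that there is \emph{no feedback} if $P$ does not depend on $x$. Let $V$ be the $d$-dimensional space of row vectors whose entries sum to zero. Derivatives in $x$, determinants and Lebesgue measure refer to $V$.

\begin{condition}\label{C1}
i) $P$ is twice continuously differentiable in $(x,z)$ on $X\times Z$ and has strictly positive entries.\newline
ii) Each map $\Phi(\cdot;a,z)$ is injective on $X$ and has a nonsingular derivative.\newline
iii) There are $C<\infty$ and $\lambda<1$ such that every composition of $k$ of these maps has Lipschitz constant at most $C\lambda^k$.
\end{condition}

Without feedback, (ii) says that $\det P\ne0$, and (iii) follows from (i). There is no bound on how close $\lambda$ may be to one. By (iii), equation (\ref{motion}) has a unique solution, which is a function of current and past shocks.

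The econometrician knows $P$ and observes the series $z$. She also observes one cross-section $y_{1,0},\dots,y_{n,0}$, which is iid with distribution $\mu_0$ given both aggregate series. She observes no $\nu_t$. Her estimators below use only the last $\lceil(\log n)^2\rceil$ values of $z$, while the impossibility results allow her to see its whole path. The next two conditions are imposed for a common integer $r\ge1$.

\begin{condition}\label{C2}
The series $z$ is strictly stationary, mixing in the sense of ergodic theory, and independent of $\nu$. Given all other $z_t$, the block $(z_1,\dots,z_r)$ has a density that is bounded by a constant.
\end{condition}

Examples are iid shocks with a bounded density, and stationary Markov shocks with a transition density bounded above and away from zero.

For $\zeta\in Z^r$ and $a\in\{1,\dots,m\}^r$, let $\Phi_{a,\zeta}$ be the map that applies $\Phi(\cdot;a_i,\zeta_i)$ for $i=1,\dots,r$ in turn. For $a$ and $b$ with $a_r\ne b_r$, and $x,x'\in X$, define
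\[
\Delta(\zeta;x,x')\equiv\Phi_{a,\zeta}(x)-\Phi_{b,\zeta}(x')\in V .
\]
Let $s^*(\zeta)$ be the minimum, over all such $a,b,x,x'$, of the $d$-th largest singular value of $\partial\Delta/\partial\zeta$. Put $s(\zeta)\equiv\min\{1,s^*(\zeta)\}^{2d+1}$.

\begin{condition}\label{C3}
$\int_{Z^r}|\log s(\zeta)|\,d\zeta<\infty$.
\end{condition}

This rank condition says that the recorded shock can move the gap between two histories in every direction. Some condition of this kind is needed, since two regimes with the same transition matrix cannot be told apart. The next lemma shows that, without feedback, one scalar shock is generically enough.

\begin{lemma}\label{generic}
Let $p=1$ and $G\ge6d-1$. Consider the models without feedback that satisfy Condition \ref{C1} and in which each $P(a,\cdot)$ is a polynomial of degree at most $G$. For Lebesgue almost every choice of coefficients, Condition \ref{C3} holds with $r=3d$.
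\end{lemma}

\begin{proof}
See Appendix.
\end{proof}

For an example, let $y_{i,t}\in\{0,1\}$ indicate the use of a technology and let $z_t$ be rainfall. Let $\nu_t\in\{1,2\}$ be a Markov chain that switches with probability $\theta$ in each period. Suppose that
\begin{equation}
\Pr(y_{i,t}=1\mid y_{i,t-1},\nu,z)=\rho y_{i,t-1}+c_{\nu_t}+b_{\nu_t}z_t\in(0,1),\label{example}
\end{equation}
where $0<\rho<1$ and $b_1\ne b_2$. Conditions \ref{C1} and \ref{C3} hold with $r=1$. Suppose that regime 1 raises the flow return by $\beta$, and that agents respond to its present value at a known discount factor $\delta\in(0,1)$. The effect of the regime on the intercept is then
\[
\pi\equiv c_1-c_2=\frac{\beta}{1-\delta(1-2\theta)} .
\]
Even complete knowledge of (\ref{example}) determines only $\pi$. The structural parameter $\beta$ requires $\theta$, which is the problem that HKM2019 solve with a time series.

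Let $H(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)$. Our results show that the fraction of users in one survey, together with past rainfall, estimates $\theta$ and $\beta$ consistently when $H(\theta)<\log(1/\rho)$. No estimator does so on an interval of values of $\theta$ with $H(\theta)>\log(1/\rho)$.

\section{Limit Theory}

Conditions \ref{C1}--\ref{C3} are maintained from now on. For a stationary ergodic regime let $h$ be its entropy rate, in natural logarithms, and let
\[
\chi\equiv-E\left[\log\left|\det\partial_x\Phi(\mu_{t-1};\nu_t,z_t)\right|\right].
\]
Without feedback, write $A_t$ for the restriction of $P(\nu_t,z_t)$ to $V$. By the subadditive ergodic theorem, the $i$-th largest singular value of $A_{-k+1}\cdots A_0$ is almost surely $\exp(-k\chi_i+o(k))$. The constants satisfy $0<\chi_1\le\dots\le\chi_d$. Put $S_j\equiv\chi_1+\dots+\chi_j$ and $S_0\equiv0$. Then $\chi=S_d=-E\log|\det P(\nu_t,z_t)|$.

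\subsection{Recovery of Past Regimes\label{Recovery}}

Let $\Psi$ be a composition of maps $\Phi$. Without feedback, let $\sigma_j(\Psi)$ be the $j$-th largest singular value of its linear part, and put $D_j(\Psi)\equiv\sigma_1(\Psi)\cdots\sigma_j(\Psi)$. With feedback we use only the index $j=d$, and put
\[
\sigma_d(\Psi)\equiv\inf_{x\ne x'}\frac{|\Psi(x)-\Psi(x')|}{|x-x'|},\qquad
D_d(\Psi)\equiv\sup_x|\det\partial_x\Psi(x)| .
\]

We measure the simplicity of a string of regimes by a universal code of the kind in Ryabko (1984). List as $Q_1,Q_2,\dots$ the stationary Markov chains on $\{1,\dots,m\}$, of all finite orders, that have positive rational transition probabilities. For a string $u$ of length $l\ge1$ let
\[
Q(u)\equiv\frac1{l(l+1)}\sum_{i\ge1}2^{-i}Q_i(u).
\]
The sum of $Q(u)$ over all strings is one.

Let $N=\lceil(\log n)^2\rceil$ and $\varepsilon_n=n^{-1/2}\log n$. Let $\hat\mu$ be the vector of sample shares and $\mu^*$ the uniform distribution. A \emph{history} is a string $w=(w_0,\dots,w_{N-1})$, where $w_k$ is a candidate for $\nu_{-k}$. Let $\Phi^w_{k,l}$ carry the shares from date $-l$ to date $-k$, using the regimes in $w$ and the recorded shocks. We drop the superscript for the true history. Put $s_k\equiv s(z_{-k-r+1},\dots,z_{-k})$.

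A history \emph{fits} if
\begin{equation}
|\Phi^w_{0,N}(\mu^*)-\hat\mu|\le\varepsilon_n.\label{fit}
\end{equation}
It is \emph{certified at lag} $k$ if there are $j$ and $l$, with $k+r<l\le N$, such that
\begin{align}
\sigma_j(\Phi^w_{0,k})\,\sigma_j(\Phi^w_{k+r,l})&\ge\varepsilon_n,\label{certA}\\
D_j(\Phi^w_{k+r,l})&\le N^{-2}s_k\,Q(w_{k+r},\dots,w_{l-1}).\label{certB}
\end{align}
Inequality (\ref{certA}) says that $j$ directions of the past shares are still visible above the sampling error. Inequality (\ref{certB}) says that the history is too simple to fit in these directions by accident.

Let $\hat K$ be the largest $K$ such that some fitting history is certified at every lag $k<K$, with $\hat K=0$ if no history fits. Report the first $\hat K$ entries of the lexicographically first such history as $\hat\nu_0,\dots,\hat\nu_{-\hat K+1}$. The rule uses no information about the law of $\nu$.\footnote{It searches over $m^N$ histories. We make no claim about efficient computation.}

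\begin{theorem}\label{recover}
i) There is a constant $C$ such that, for $n\ge2$ and every fixed path $\nu$,
\[
\Pr\left(\hat\nu_{-k}\ne\nu_{-k}\text{ for some }k<\hat K\right)\le C/(\log n)^2.
\]
ii) If $\nu$ is stationary and ergodic with $h<\chi$, then $\Pr(\hat K\ge c\log n)\to1$ for some $c>0$.\newline
iii) Suppose in addition that there is no feedback. Let $j$ be the smallest index with $h<S_j$, and put
\begin{equation}
\tau_n\equiv\left\lfloor\frac{\log n}{2\chi_j}\right\rfloor.\label{tau}
\end{equation}
Then $\Pr(\hat K\ge(1-\epsilon)\tau_n)\to1$ for every $\epsilon>0$.
\end{theorem}

\begin{proof}
See Appendix.
\end{proof}

Part (i) holds on both sides of the threshold and does not need a stationary regime. With high probability the reported history is correct, however short it may be.

\subsection{The Entropy Threshold}

The following theorem is the main result.

\begin{theorem}\label{threshold}
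Let $\nu$ be stationary and ergodic. Feedback is allowed.\newline
i) If $h<\chi$, then for every function $g$ of finitely many consecutive regimes, the average of $g$ along the reported history converges in probability to $E[g]$.\newline
ii) If $h>\chi$, the law of $(z,\mu_0)$ is absolutely continuous with respect to the product of the law of $z$ and Lebesgue measure.\newline
iii) Let $\psi$ be a real parameter of the law of $\nu$. Suppose that some estimator is consistent for $\psi$ on a family of ergodic laws, each of which has $h>\chi$. Then $\psi$ takes at most countably many values on that family. This remains true if $\mu_0$ is observed without error.
\end{theorem}

\begin{proof}
See Appendix.
\end{proof}

The direction of the inequality may be surprising, since it is fast forgetting that makes the past recoverable. Strong contraction keeps the effects of different dates on different scales, where they can be separated. With weak contraction, too many histories lead to the same shares.

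\subsection{Length of the Implied Time Series}

The bound in Theorem \ref{recover}(iii) is exact under the following condition.

\begin{condition}\label{C4}
There is no feedback, $\nu$ is stationary and ergodic, and $S_{j-1}<h<S_j$ for some $j\in\{1,\dots,d\}$.
\end{condition}

Let $\mathcal D_n$ be the sigma-field generated by the cross-section and the whole series $z$.

\begin{theorem}\label{cutoff}
Assume Condition \ref{C4}, define $\tau_n$ by (\ref{tau}), and let $\epsilon>0$.\newline
i) For every estimator based on $\mathcal D_n$, the probability that it gets all of the last $\lceil(1+\epsilon)\tau_n\rceil$ regimes right tends to zero. In particular $\hat K/\tau_n\to_p1$.\newline
ii) If $\nu$ is strongly mixing, then
\[
\sup\left|\Pr(B\cap B')-\Pr(B)\Pr(B')\right|\to0,
\]
where the supremum is over $B\in\sigma(\nu_t:t\le-(1+\epsilon)\tau_n)$ and $B'\in\mathcal D_n$.
\end{theorem}

\begin{proof}
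See Appendix.
\end{proof}

To interpret (\ref{tau}), suppose that the last $k$ regimes have been recovered. Running the law of motion backwards gives $\mu_{-k}$ with an error of about $n^{-1/2}e^{k\chi_i}$ in direction $i$. Directions are thus lost one at a time, the fastest first. Recovery continues while the contraction rates of the remaining directions add up to more than $h$, and it stops when direction $j$ is lost. If $\chi_1<\chi_j$, regimes somewhat older than $\tau_n$ still move the shares by more than the sampling error, but their effects cannot be disentangled.

\subsection{Joint Stable Convergence and Efficiency}

Let $\mathcal A$ be the sigma-field generated by $(\nu,z)$, and let $\mathcal M_t=\sigma(\nu_u:u\le t)$. For $g_t=g(\nu_{t-1},\nu_t)$, let $\bar g$ be the average of $g$ along the reported history. Part (i) below is the counterpart of the joint limit in HKM2019, with both components now computed from the cross-section.

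\begin{theorem}\label{joint}
Assume Condition \ref{C4}.\newline
i) Suppose that $\sum_{k\ge1}\|E[g_k|\mathcal M_0]-E[g_0]\|_1<\infty$. Then
\[
\left(\sqrt{\hat K}\,(\bar g-E[g_0]),\ \sqrt n\,(\hat\mu-\mu_0)\right)\to_d\left(\sqrt\eta\,\xi_\nu,\ \xi_y\Sigma^{1/2}\right)\quad(\mathcal A\text{-stably}).
\]
Here $\eta=\sum_{k\in\mathbb Z}\operatorname{Cov}(g_0,g_k)$, $\Sigma=\operatorname{diag}(\mu_0)-\mu_0^{\top}\mu_0$, and $(\xi_\nu,\xi_y)$ is standard Gaussian and independent of $\mathcal A$.\newline
ii) Suppose that $\nu$ is a Markov chain whose transition matrix $\theta$ has positive entries. Let $\theta_n=\theta+\Gamma/\sqrt{\tau_n}$, where $\Gamma$ has zero row sums. Let $L_n$ be the likelihood ratio of $\theta_n$ to $\theta$ on $\mathcal D_n$, and let $L_n^\circ$ be that of the unobserved series $(\nu_{-\tau_n},\dots,\nu_0)$. Then
\[
E_\theta|L_n-L_n^\circ|\to0 .
\]
Moreover, the transition frequencies of the reported history differ from those of that series by $o_p(\tau_n^{-1/2})$.
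\end{theorem}

\begin{proof}
See Appendix.
\end{proof}

By part (ii), the model is locally asymptotically normal, with the score and information of a Markov chain observed for $\tau_n$ periods. The reported transition frequencies are therefore regular and attain the bound of the convolution theorem (van der Vaart 1998, Chapters 8 and 9).

\subsection{Extension to Short Panels}

Suppose that agents are followed at dates $0,\dots,T$, with $T$ fixed. The distribution of the panel is determined by $(z,\mu_0,\nu_1,\dots,\nu_T)$. The last $T$ components take finitely many values, so that these vectors again have a common dominating measure when $h>\chi$. Theorem \ref{threshold}(iii) thus holds for short panels, with the same proof.

A panel may, however, supply a root-$n$ estimate of a parametric transition function. Such an estimate can replace knowledge of $P$.

\begin{lemma}\label{plugin}
Assume Condition \ref{C4}. Let $\hat P(a,z)$ be an estimator, with values in the stochastic matrices, such that $\hat P-P$ and its first derivatives in $z$ are uniformly $O_p(n^{-1/2})$. Apply the rule of Section \ref{Recovery} with $\hat P$ in place of $P$. Then the reported history is correct with probability tending to one, $\hat K/\tau_n\to_p1$, and Theorem \ref{joint}(i) continues to hold.
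\end{lemma}

\begin{proof}
See Appendix.
\end{proof}

\section{Standard Errors}

Consider again the example of Section \ref{Model}, with rainfall satisfying Condition \ref{C2}. Here $d=1$, $h=H(\theta)$ and $\chi=\log(1/\rho)$. Assume that $0<H(\theta)<\log(1/\rho)$. Let $\hat\theta$ be the frequency of switches in the reported history, and let $\hat\beta=\pi(1-\delta+2\delta\hat\theta)$. The switching indicators are iid, so that Theorem \ref{joint}(i) applies with $\eta=\theta(1-\theta)$. For $\pi\ne0$ it gives
\[
\frac{\sqrt{\hat K}\,(\hat\beta-\beta)}{2\delta|\pi|\,(\hat\theta(1-\hat\theta))^{1/2}}\to_dN(0,1).
\]
This is the usual time series t-ratio, with the sample size $\hat K$ supplied by the data. By Lemma \ref{plugin}, root-$n$ estimates of the coefficients in (\ref{example}) leave the limit unchanged.

The rate is slow. For $\rho=0.68$ and $\theta\le1/2$, the threshold is at about $\theta=0.13$, and (\ref{tau}) gives 14 periods for $n=60{,}000$. Doubling that length requires squaring $n$. When a long record of the shock exists, the case made by HKM2019 for using it remains strong.

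\section{Conclusions}

In the economies studied here, one cross-section can replace a time series of a hidden regime for the purpose of consistent estimation when $h<\chi$, and it cannot when $h>\chi$. Under Condition \ref{C4}, the series that it replaces has length $\log n/(2\chi_j)$ to first order.

The boundary cases $h=\chi$ and $h=S_j$ are not settled here, nor is the exact length under feedback. The proofs also use the finite range of the regime and an exactly recorded independent shock. We do not claim that recovery survives when these assumptions are dropped.

\appendix

\section{Proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. We first record some consequences of Condition \ref{C1} and compactness.

Every $\Phi$ maps $X$ into $X_0=\{x\in X:\min_ix_i\ge c_0\}$, for some $c_0\in(0,1/(d+1))$. A composition of $k$ maps has $\sigma_j\ge c^k$. Since $\log|\det\partial_x\Phi|$ is Lipschitz in $x$ and orbits approach each other geometrically, all compositions $\Psi,\Psi'$ satisfy
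\begin{equation}
\inf_x|\det\partial_x\Psi(x)|\ge cD_d(\Psi),\qquad D_d(\Psi\circ\Psi')\ge cD_d(\Psi)D_d(\Psi').\label{distortion}
\end{equation}

If $\nu$ is ergodic, so is $(\nu,z)$, because $z$ is mixing and independent of $\nu$. For an integrable stationary ergodic sequence $\xi_i$, the ergodic theorem gives
\begin{equation}
\max_{0\le k<l\le C\tau}\Big|\sum_{i=k}^{l-1}(\xi_i-E\xi_0)\Big|=o(\tau)\quad\text{a.s.}\label{windows}
\end{equation}
In particular $\max_{k\le C\tau}|\log s_k|=o(\tau)$, since $\log s_k$ is integrable by Conditions \ref{C2} and \ref{C3}.

\begin{lemma}\label{hit}
The following bounds hold uniformly in $x,x'\in X$ and in $a,b$ with $a_r\ne b_r$.\newline
i) For every Borel set $B\subset V$,
\[
\int_{Z^r}s(\zeta)\,1\{\Delta(\zeta;x,x')\in B\}\,d\zeta\le C\Leb(B).
\]
ii) Let $\Psi$ be a composition of maps $\Phi$, and let $\Pi$ be an orthogonal projection of $V$ of rank $j$, with $j=d$ under feedback. For each $R>0$,
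\[
\int_{Z^r}s(\zeta)\,1\left\{|\Delta(\zeta;x,u)\Pi|\le R\sigma_j(\Psi)\text{ for some }u\in\Psi(X_0)\right\}d\zeta\le C_RD_j(\Psi).
\]
\end{lemma}

\begin{proof}
(i) Fix $\varrho\in(0,1]$ and divide $Z^r$ into equal cubes with side between $c_1\varrho/2$ and $c_1\varrho$. Consider a cube that contains a point with $s^*\ge\varrho$. At that point choose the $d$ coordinates of $\zeta$ that give the largest absolute minor of $\partial\Delta/\partial\zeta$. By Cramer's rule, the other partial derivatives are combinations of these $d$ with coefficients in $[-1,1]$. The chosen submatrix therefore has smallest singular value at least $c\varrho$.

Second derivatives are bounded. Hence, if $c_1$ is small, $\Delta$ is injective in the chosen coordinates on the cube, and its Jacobian is at least $c\varrho^d$ in absolute value. The part of the cube where $\Delta\in B$ then has measure at most $C\varrho^{pr-2d}\Leb(B)$. There are at most $C\varrho^{-pr}$ cubes, so that
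\[
\Leb\{\zeta:s^*\ge\varrho,\ \Delta\in B\}\le C\varrho^{-2d}\Leb(B).
\]
Multiply by $(2\varrho)^{2d+1}$ and sum over $\varrho=1,1/2,1/4,\dots$.

(ii) Write $\sigma=\sigma_j(\Psi)$, and take a maximal $\sigma$-separated subset of $\Psi(X_0)$. We claim that it has at most $CD_j(\Psi)/\sigma^j$ points. Without feedback this holds because $\Psi(X_0)$ lies in a box with sides $C\sigma_1(\Psi),\dots,C\sigma_d(\Psi)$. With feedback, $\Psi$ is an open map on the interior of $X$ and multiplies distances by at least $\sigma$. The balls of radius $c\sigma$ around the points are therefore disjoint and contained in $\Psi(X)$, whose volume is at most $CD_d(\Psi)$.

Since $\Delta$ is Lipschitz in $u$, the event in (ii) implies $|\Delta(\zeta;x,u)\Pi|\le(R+C)\sigma$ at one of these points. Apply (i) at each point with $B=\{v:|v|\le2,\ |v\Pi|\le(R+C)\sigma\}$, which has volume at most $C_R\sigma^j$.
\end{proof}

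We always apply Lemma \ref{hit} to the block $\zeta=(z_{-k-r+1},\dots,z_{-k})$, conditionally on the regimes and on all other $z_t$. Condition \ref{C2} turns the integrals into bounds on conditional expectations.

\medskip
\begin{proof}[Proof of Lemma \ref{generic}]
Fix $\zeta$ with $r=3d$ distinct coordinates. Write $P_{a,i}=P(a,\zeta_i)$ and $R_{a,i}=\partial_zP(a,\zeta_i)$. By Hermite interpolation, the affine map from the coefficients to these matrices is onto the arrays in which each $P_{a,i}$ has row sums one and each $R_{a,i}$ has row sums zero. We show that $s^*(\zeta)=0$ only on a null set of such arrays.

Fix strings $a,b$ with $a_r\ne b_r$. For almost every array $(P_{a,i})$, all its matrices are nonsingular, and so is the restriction to $V$ of
\begin{equation}
P_{a_{i+1},i+1}\cdots P_{a_r,r}-P_{b_{i+1},i+1}\cdots P_{b_r,r}\label{diff}
\end{equation}
for each $i<r$. Indeed, the determinant of this restriction is a polynomial. It equals one when $P_{b_r,r}$ vanishes on $V$ and all other matrices are the identity. Fix such an array.

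The rank of $\partial\Delta/\partial\zeta$ is less than $d$ only if, for some unit column vector $f$ orthogonal to the constants,
\begin{equation}
x_iR_{a_i,i}f_i=x_i'R_{b_i,i}f_i',\qquad i=1,\dots,r.\label{rank}
\end{equation}
Here $x_i=xP_{a_1,1}\cdots P_{a_{i-1},i-1}$ and $f_i=P_{a_{i+1},i+1}\cdots P_{a_r,r}f$, and $x_i',f_i'$ are defined in the same way from $x'$ and $b$.

Each equation in (\ref{rank}) is a nontrivial linear restriction on $(R_{1,i},\dots,R_{m,i})$. If $a_i\ne b_i$, this holds because $x_i\ne0$ and $f_i$ is not constant. If $a_i=b_i$, then $i<r$. Because the entries of $x_i$ and of $x_i'$ sum to one, triviality would force $f_i-f_i'$ to be constant, which the nonsingularity of (\ref{diff}) excludes.

Thus, for each $(x,x',f)$, the array $(R_{a,i})$ is confined to a subspace of codimension $3d$. The triple $(x,x',f)$ ranges over a set of dimension $3d-1$. The union of the subspaces is a semialgebraic set of positive codimension, and so it is null.

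By Fubini's theorem, for almost every choice of coefficients we have $s^*>0$ almost everywhere. The function $s^*$ is continuous and semialgebraic, so that its zero set lies in that of a nonzero polynomial $W$. \L ojasiewicz's inequality (Bochnak, Coste and Roy 1998, Corollary 2.6.7) gives $|W|^k\le Cs^*$ on $Z^r$ for some $k$. Since $\log|W|$ is integrable on $Z^r$, so is $\log s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{recover}]
(i) By Chebyshev's inequality, $|\hat\mu-\mu_0|\le\varepsilon_n$ except with probability at most $(\log n)^{-2}$. Suppose that this bound holds and that the report is wrong. Then some fitting history $w$ first differs from the truth at a lag $k$ at which it is certified, say with indices $j$ and $l$.

Put $\Psi=\Phi^w_{k+r,l}$. The true and the candidate shares at date $-k$ differ by $\Delta(\zeta;\mu_{-k-r},u)$ for some $u\in\Psi(X_0)$. Both are carried to date $0$ by the same map $\Phi_{0,k}$, and their images are within $2\varepsilon_n$ of each other. Without feedback let $\Pi$ project on the $j$ directions that $\Phi_{0,k}$ contracts least. With feedback let $\Pi$ be the identity. By (\ref{certA}),
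\begin{equation}
|\Delta(\zeta;\mu_{-k-r},u)\Pi|\le2\varepsilon_n/\sigma_j(\Phi_{0,k})\le2\sigma_j(\Psi).\label{collision}
\end{equation}

Now fix $k$, $j$ and the string $(w_k,\dots,w_{l-1})$. The objects $\Psi$, $\Pi$ and $\mu_{-k-r}$ do not depend on the block $\zeta$. The indicator of (\ref{certB}) is at most
\[
\frac{s_k\,Q(w_{k+r},\dots,w_{l-1})}{N^2D_j(\Psi)} .
\]
By Lemma \ref{hit}(ii), the probability that (\ref{certB}) holds and that the left side of (\ref{collision}) is at most $2\sigma_j(\Psi)$ for some $u\in\Psi(X_0)$ is at most $CN^{-2}Q(w_{k+r},\dots,w_{l-1})$. There are at most $N$ values of $k$, $d$ values of $j$, and $m^r$ values of $(w_k,\dots,w_{k+r-1})$. The weights $Q$ sum to one. The total is at most $C/N$.

(ii), (iii) The true history fits with probability tending to one, because $|\Phi_{0,N}(\mu^*)-\mu_0|\le C\lambda^N$. It remains to certify it. For (ii) take $j=d$ and $k\le c_2\log n$. For (iii) take the stated $j$ and $k\le(1-\epsilon)\tau_n$. In both cases let $l=k+r+\ell$, where $\ell=\lceil c_2\log n\rceil$ and $c_2>0$ is small. Then $l\le N$ for large $n$.

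In case (ii), the left side of (\ref{certA}) is at least $c^{k+\ell}$. In case (iii), it is at least $n^{-(1-\epsilon)/2-o(1)}c^{\ell}$, uniformly in $k$ and almost surely. For small $c_2$, both exceed $\varepsilon_n$ by a power of $n$.

For (\ref{certB}), write $S_d=\chi$ also under feedback, and let $\gamma=(S_j-h)/3$. We claim that almost surely, uniformly in $k$,
\begin{align}
\log D_j(\Phi_{k+r,l})&\le-\ell(S_j-\gamma)+o(\ell),\label{vol}\\
-\log Q(\nu_{-k-r},\dots,\nu_{-l+1})&\le\ell(h+\gamma)+o(\ell).\label{code}
\end{align}
For $j=d$, (\ref{vol}) follows from (\ref{distortion}) and (\ref{windows}). For $j<d$, choose $q$ with $q^{-1}E\log D_j(\Phi_{0,q})\le-S_j+\gamma$. The function $D_j$ is submultiplicative. Splitting the window into blocks of length $q$ and averaging over the $q$ offsets gives
\[
\log D_j(\Phi_{k+r,l})\le\frac1q\sum_{i=k+r}^{l-q}\log D_j(\Phi_{i,i+q})+Cq,
\]
and (\ref{windows}) applies.

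For (\ref{code}), the reversed regime process has entropy rate $h$. Some chain $Q_i$ therefore has expected one-step logarithmic loss at most $h+\gamma$ for it. Apply (\ref{windows}) to that loss.

Finally, $\log N$ and $\max_k|\log s_k|$ are $o(\ell)$. Hence (\ref{certB}) holds at all the required lags for large $n$, with a margin of $\exp(\gamma\ell-o(\ell))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{threshold}]
(i) Backward averages of $g$ converge almost surely by the ergodic theorem. By Theorem \ref{recover}, $\hat K\to_p\infty$ and the report is correct with probability tending to one.

(ii) For a string $w$ of length $l$, let $p(w)$ be the probability that $(\nu_0,\dots,\nu_{-l+1})=w$. Let $p_k$ be its value at the true string of length $k$, and let $J_k=D_d(\Phi_{0,k})$. By the Shannon--McMillan--Breiman theorem, $k^{-1}\log p_k\to-h$ almost surely. Also $k^{-1}\log J_k\to-\chi$ and $k^{-1}\log s_k\to0$. With $\gamma=(h-\chi)/2$, the events
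\begin{equation}
G_M=\left\{p_k\le Me^{-\gamma k}J_ks_k\text{ for all }k\ge0\right\}\label{good}
\end{equation}
therefore increase to an event of probability one as $M\to\infty$.

Let $\xi$ be uniform on $X_0$ and independent of $(\nu,z)$. Put $\mu^{(l)}=\Phi_{0,l}(\xi)$. By (\ref{distortion}), the density of $\mu^{(l)}$ given $z$ has a version with
\[
f_l(u)\le C\sum_wp(w)\frac{1\{u\in\Phi^w_{0,l}(X_0)\}}{D_d(\Phi^w_{0,l})},
\]
where the sum is over strings of length $l$. We show that
\begin{equation}
E\left[1_{G_M}f_l(\mu^{(l)})\right]\le CM\quad\text{for all }l.\label{second}
\end{equation}

Condition on $\nu$ and $\xi$. Group the strings by the first lag $k$ at which they differ from the truth, with $k=l$ for the true string. The strings in group $k$ have total probability at most $p_k$.

If $k>l-r$, then $D_d(\Phi^w_{0,l})\ge cJ_k$. On $G_M$ the group contributes at most $Cp_k/J_k\le CMe^{-\gamma k}$.

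If $k\le l-r$, put $\Psi=\Phi^w_{k+r,l}$. By (\ref{distortion}) and (\ref{good}), on $G_M$,
\[
\frac1{D_d(\Phi^w_{0,l})}\le\frac C{J_kD_d(\Psi)}\le\frac{CMe^{-\gamma k}s_k}{p_kD_d(\Psi)} .
\]
Because $\Phi_{0,k}$ is injective, $\mu^{(l)}\in\Phi^w_{0,l}(X_0)$ implies $\Delta(\zeta;\Phi_{k+r,l}(\xi),u)=0$ for some $u\in\Psi(X_0)$. By Lemma \ref{hit}(ii), the expected contribution of $w$ is at most $CMe^{-\gamma k}p(w)/p_k$. Summing over $w$ and $k$ proves (\ref{second}).

Let $\Lambda$ be the product of the law of $z$ and Lebesgue measure on $X$. For every open set $O\subset Z^{\mathbb Z}\times X$ and every $R>0$, splitting on the event $f_l(\mu^{(l)})>R$ gives
\[
\Pr\left((z,\mu^{(l)})\in O\right)\le\Pr(G_M^c)+CM/R+R\,\Lambda(O).
\]
Since $\mu^{(l)}\to\mu_0$, the same bound holds for $(z,\mu_0)$. A $\Lambda$-null set lies in open sets of arbitrarily small $\Lambda$-measure. Its probability is thus at most $\Pr(G_M^c)+CM/R$. Let $R\to\infty$ and then $M\to\infty$.

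(iii) Given $(z,\mu_0)$, the distribution of the data does not depend on the law of $\nu$. For two laws with different values of $\psi$, a consistent estimator therefore yields randomized tests based on $(z,\mu_0)$ whose two error probabilities tend to zero. The two laws of $(z,\mu_0)$ must be mutually singular. By (ii) they are all dominated by the finite measure $\Lambda$, which can dominate only countably many pairwise singular probability measures.
\end{proof}

\paragraph{Older regimes.} Assume Condition \ref{C4}. Let $q$ be the number of exponents strictly smaller than $\chi_j$. Then $S_q<h$ and $\chi_{q+1}=\chi_j$.

We use the multiplicative ergodic theorem of Oseledets (1968) in the following form. There are subspaces $F_t\subset V$ of dimension $d-q$, given by a fixed function of $(A_{t+1},A_{t+2},\dots)$, such that $F_{t-1}A_t=F_t$. The singular values of $A_{t+1}\cdots A_{t+k}$ restricted to $F_t$ decay at the exponential rates $\chi_{q+1},\dots,\chi_d$.

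Let $\Pi_t$ be the orthogonal projection of $V$ on $F_t^\perp$, and define
\[
U_t=(\mu_t-\mu^*)\Pi_t,\qquad\mathcal H_t=\sigma\left(z,\ U_t,\ (\nu_u)_{u>t}\right).
\]

\begin{lemma}\label{forget}
Assume Condition \ref{C4}. As $l\to\infty$:\newline
i) $E\left[\max_w\Pr((\nu_0,\dots,\nu_{-l+1})=w\mid\mathcal H_0)\right]\to0$.\newline
ii) If $\nu$ is strongly mixing, $E|\Pr(B|\mathcal H_0)-\Pr(B)|\to0$ uniformly over $B\in\sigma(\nu_t:t\le-l)$.
\end{lemma}

\begin{proof}
Write $\nu^+=(\nu_t)_{t>0}$. Let $\nu'$ be a conditionally independent copy of $\nu$ given $\nu^+$, with $(\nu,\nu')$ independent of $z$. Let $\tilde\nu$ be a conditionally independent copy of $\nu$ given $\mathcal H_0$. The main step is to show that
\begin{equation}
\text{the law of }(\nu,\tilde\nu)\text{ is absolutely continuous with respect to that of }(\nu,\nu').\label{pairs}
\end{equation}

In this proof $p_k$ is the conditional probability, given $\nu^+$, of the realized string $(\nu_0,\dots,\nu_{-k+1})$. The chain rule and the ergodic theorem give $k^{-1}\log p_k\to-h<0$. In particular $\nu'\ne\nu$ almost surely. If $q=0$, the two laws in (\ref{pairs}) coincide, so suppose that $q\ge1$.

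Let $J_k$ now be the absolute determinant of the map $v\mapsto vA_{-k+1}\cdots A_0\Pi_0$ from $F_{-k}^\perp$ to $F_0^\perp$. It depends only on shocks after date $-k$. It is a product of $k$ stationary one-step factors, each equal to $|\det A_t|$ divided by the absolute determinant of $A_t$ on $F_{t-1}$. Hence $k^{-1}\log J_k\to-S_q$. Define $G_M$ by (\ref{good}), with the present $p_k$ and $J_k$ and with $\gamma=(h-S_q)/2$. Again $\Pr(G_M)\to1$.

Let $U_0'$ be computed from $(\nu',z)$. Condition on $(\nu,\nu')$, and let $k$ be the first lag at which they differ. Then
\[
U_0-U_0'=\Delta(\zeta;\mu_{-k-r},\mu'_{-k-r})A_{-k+1}\cdots A_0\Pi_0 .
\]
The inequality $|U_0-U_0'|\le\varrho$ confines $\Delta$ to a set of volume at most $C\varrho^q/J_k$, and this set does not depend on $\zeta$. Also $1_{G_M}\le Me^{-\gamma k}J_ks_k/p_k$. Lemma \ref{hit}(i) gives
\[
\Pr\left(G_M,\ |U_0-U_0'|\le\varrho\mid\nu,\nu'\right)\le\varrho^q\kappa,\qquad\kappa\equiv CMe^{-\gamma k}/p_k .
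\]
Given $\nu$, the two paths agree at all lags below $k$ with probability $p_k$. Hence $E\kappa\le CM\sum_ke^{-\gamma k}<\infty$.

We now use the differentiation method of Peres and Solomyak (1996). For a measurable set $B'$ of regime paths, let
\[
m_{B'}(\cdot)=\Pr(U_0\in\cdot,\ \nu\in B'\mid z,\nu^+),
\]
a measure on $F_0^\perp$. Let $O_\varrho$ be the closed ball of radius $\varrho$ around $U_0$. For all measurable $B$ and $B'$, the last bound gives
\begin{equation}
E\left[1_{G_M}1_B(\nu)\,\varrho^{-q}m_{B'}(O_\varrho)\right]\le E\left[\kappa\,1_B(\nu)1_{B'}(\nu')\right].\label{rect}
\end{equation}

A finite measure on $\mathbb R^q$ is absolutely continuous if its lower derivative is finite at almost every point with respect to that measure (Mattila 1995, Theorem 2.12). Take $B$ and $B'$ to be the whole space in (\ref{rect}), use Fatou's lemma, and let $M\to\infty$. It follows that $U_0$ has a conditional density $f$ given $(z,\nu^+)$.

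For general $B'$, the Lebesgue differentiation theorem now shows that $\varrho^{-q}m_{B'}(O_\varrho)$ converges almost surely to $c_qf(U_0)\Pr(\nu\in B'|\mathcal H_0)$, where $c_q$ is the volume of the unit ball. Fatou's lemma gives
\[
c_qE\left[1_{G_M}f(U_0)\,1_B(\nu)1_{B'}(\tilde\nu)\right]\le E\left[\kappa\,1_B(\nu)1_{B'}(\nu')\right].
\]
This inequality between finite measures extends from rectangles to all measurable sets. Since $f(U_0)>0$ almost surely and $\Pr(G_M)\to1$, (\ref{pairs}) follows.

(i) By the Cauchy--Schwarz inequality, the square of the expectation in (i) is at most the probability that $\tilde\nu$ and $\nu$ agree at all lags below $l$. This converges to $\Pr(\tilde\nu=\nu)$, which is zero by (\ref{pairs}).

(ii) Let $g=1_B-\Pr(B)$, and let $R$ be the density in (\ref{pairs}). Then
\[
E\left[E[g|\mathcal H_0]^2\right]=E[g(\nu)g(\tilde\nu)]=E[g(\nu)g(\nu')R(\nu,\nu')].
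\]
Approximate $R$ in $L_1$ by a finite linear combination of functions $1_{B_1}(\nu)1_{B_2}(\nu')$, where $B_1$ and $B_2$ depend only on dates $|t|\le i$. Since $|g|\le1$, the error is small uniformly in $g$. Each term contributes
\[
E\left[g(\nu)\,1_{B_1}(\nu)\,E[g1_{B_2}|\nu^+]\right].
\]
The factor that multiplies $g(\nu)$ is bounded by one and depends only on dates $t\ge-i$. The term is therefore at most $4\alpha(l-i)$ in absolute value, where $\alpha$ is the strong mixing coefficient of $\nu$. This tends to zero uniformly in $g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cutoff}]
Let $K=\lceil(1+\epsilon/2)\tau_n\rceil$, and define the $\mathcal H_{-K}$-measurable vector
\[
\bar\mu=(\mu^*+U_{-K})P(\nu_{-K+1},z_{-K+1})\cdots P(\nu_0,z_0).
\]
Then $\mu_0-\bar\mu=vA_{-K+1}\cdots A_0$ for a bounded $v\in F_{-K}$. By stationarity and the decay rates on $F_{-K}$,
\[
|\mu_0-\bar\mu|\le\exp\left(-K\chi_j+o_p(K)\right)=o_p(n^{-1/2}).
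\]

The entries of $\mu_0$ are at least $c_0$. With probability tending to one, $\bar\mu$ is therefore a probability vector, and its squared Hellinger distance from $\mu_0$ is $o_p(1/n)$. Consequently, drawing the cross-section from $\bar\mu$ instead of $\mu_0$ changes the joint law of the data and $\nu$ by $o(1)$ in total variation.

After this change, the data are independent of $\nu$ given $\mathcal H_{-K}$. Apply Lemma \ref{forget} at date $-K$, with $l=\lfloor\epsilon\tau_n/4\rfloor$. Its part (i) gives the first claim of the theorem, and its part (ii) gives claim (ii). The first claim and Theorem \ref{recover}(i) imply that $\Pr(\hat K\ge(1+\epsilon)\tau_n)\to0$. Together with Theorem \ref{recover}(iii), this gives $\hat K/\tau_n\to_p1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{joint}]
(i) Center $g$. Because $g$ is bounded, $\sum_kg_0E[g_k|\mathcal M_0]$ converges in $L_1$. By Dedecker and Rio (2000, Theorem 1), the partial sums of $g_t$ then obey the functional central limit theorem with variance $\eta$. By stationarity the same holds for backward sums. Since $\hat K/\tau_n\to_p1$ and the report is correct with probability tending to one,
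\[
\sqrt{\hat K}\,\bar g=Z_n+o_p(1),\qquad Z_n\equiv\tau_n^{-1/2}\sum_{k=0}^{\tau_n-1}g_{-k}.
\]

For normalized sums over an ergodic system, convergence in law also holds under every absolutely continuous change of measure, with the same limit (Eagleson 1976). Hence $E[\vartheta e^{iuZ_n}]\to E[\vartheta]e^{-u^2\eta/2}$ for every bounded $\mathcal A$-measurable $\vartheta$.

Given $\mathcal A$, the characteristic function of $\sqrt n(\hat\mu-\mu_0)$ at $v$ converges almost surely to $\exp(-v^{\top}\Sigma v/2)$. As in the proof of Theorem 2 in HKM2019, condition on $\mathcal A$, replace this conditional characteristic function by its limit using dominated convergence, and absorb the limit into $\vartheta$. This gives the joint stable limit.

(ii) Choose $N'=\lceil C\log n\rceil\ge2\tau_n$ with $\lambda^{N'}=o(n^{-1/2})$. Changing the regimes before date $-N'$ changes the conditional law of the data by $o(1)$ in total variation, uniformly. If $L$ is the likelihood ratio of $(\nu_{-N'},\dots,\nu_0)$, it follows that
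\[
E_\theta\left|L_n-E_\theta[L|\mathcal D_n]\right|\to0 .
\]

Fix $\epsilon\in(0,1)$ and factor $L=L^{(1)}L^{(2)}L^{(3)}$. Here $L^{(1)}$ is the likelihood ratio of the regimes up to date $-(1+\epsilon)\tau_n$. The factor $L^{(3)}$ is the product of the transition ratios within the last $(1-\epsilon)\tau_n$ dates, and $L^{(2)}$ contains the remaining transitions.

Each transition ratio has conditional mean one and equals $1+O(\tau_n^{-1/2})$. Its conditional moment of order $k$ is thus at most $1+C_k/\tau_n$. All three factors therefore have bounded moments of every order, and $E_\theta(L^{(2)}-1)^2\le C\epsilon+o(1)$.

By Theorem \ref{recover}, $L^{(3)}$ equals a $\mathcal D_n$-measurable variable with probability tending to one. By Theorem \ref{cutoff}(ii) and truncation, $E_\theta[L^{(1)}|\mathcal D_n]\to1$ in $L_1$. Truncating $L^{(3)}$ and using H\"older's inequality, we obtain
\[
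\limsup_nE_\theta\left|E_\theta[L|\mathcal D_n]-L^{(3)}\right|\le C\sqrt\epsilon .
\]
The same moment bounds give $\limsup_nE_\theta|L_n^\circ-L^{(3)}|\le C\sqrt\epsilon$. Letting $\epsilon\to0$ proves the first claim.

The error of a transition frequency is a sum of bounded martingale differences divided by an occupation count. By Kolmogorov's inequality and $\hat K/\tau_n\to_p1$, replacing $\hat K$ by $\tau_n$ changes the sum by $o_p(\sqrt{\tau_n})$ and the count by $o_p(\tau_n)$. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{plugin}]
The rows of $\hat P-P$ lie in $V$, products of stochastic matrices are bounded, and products of the true matrices contract $V$ geometrically. Telescoping shows that replacing $P$ by $\hat P$ changes every product by $O_p(n^{-1/2})=o_p(\varepsilon_n)$, uniformly in its length and its factors. By Weyl's inequality the same is true of all singular values and of $s^*$.

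Suppose that (\ref{certA}) and (\ref{certB}) hold for one of $P$ and $\hat P$. Then all singular values that appear in them are at least $c\varepsilon_n$. Moreover $s_k\ge c\varepsilon_n^d$, so that $s^*\ge c\varepsilon_n^{1/2}$. Each quantity in these inequalities therefore changes by a factor $1+o_p(1)$ when the other transition function is used.

Consider the two rules that use the true $P$, with (\ref{fit})--(\ref{certB}) respectively tightened and relaxed by a factor of two. With probability tending to one, a history accepted by the tightened rule is accepted by the rule based on $\hat P$, and a history accepted by the latter is accepted by the relaxed rule. Such constant factors do not affect the proofs of Theorems \ref{recover} and \ref{cutoff}. In particular, the proof of Theorem \ref{recover}(i) covers every history that the relaxed rule accepts.

Hence the report is correct with probability tending to one, and $\hat K/\tau_n\to_p1$. The proof of Theorem \ref{joint}(i) uses no other property of the rule.
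\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Andrews, D. W. K. (2005). Cross-section regression with common shocks. \emph{Econometrica} 73.
\item Bochnak, J., M. Coste and M.-F. Roy (1998). \emph{Real Algebraic Geometry}. Springer.
\item Chamberlain, G. (1984). Panel data. \emph{Handbook of Econometrics}, Vol. 2.
\item Dedecker, J. and E. Rio (2000). On the functional central limit theorem for stationary processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36.
\item Eagleson, G. K. (1976). Some simple conditions for limit theorems to be mixing. \emph{Theory Probab. Appl.} 21.
\item Falconer, K. J. (1988). The Hausdorff dimension of self-affine fractals. \emph{Math. Proc. Cambridge Philos. Soc.} 103.
\item Hahn, J., G. Kuersteiner and M. Mazzocco (2016). Central limit theory for combined cross-section and time series. arXiv:1610.01697.
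\item Hahn, J., G. Kuersteiner and M. Mazzocco (2019). Joint time series and cross-section limit theory under mixingale assumptions. arXiv preprint.
\item Hahn, J., G. Kuersteiner and M. Mazzocco (2020). Estimation with aggregate shocks. \emph{Review of Economic Studies} 87.
\item Hamilton, J. D. (1989). A new approach to the economic analysis of nonstationary time series and the business cycle. \emph{Econometrica} 57.
\item Jordan, T., M. Pollicott and K. Simon (2007). Hausdorff dimension for randomly perturbed self affine attractors. \emph{Comm. Math. Phys.} 270.
\item Kaplan, J. L. and J. A. Yorke (1979). Chaotic behavior of multidimensional difference equations. \emph{Lecture Notes in Mathematics} 730.
\item Kuersteiner, G. and I. Prucha (2013). Limit theory for panel data models with cross sectional dependence and sequential exogeneity. \emph{Journal of Econometrics} 174.
\item Ledrappier, F. and L.-S. Young (1988). Dimension formula for random transformations. \emph{Comm. Math. Phys.} 117.
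\item Liu, L. and M. Plagborg-M\o ller (2023). Full-information estimation of heterogeneous agent models using macro and micro data. \emph{Quantitative Economics} 14.
\item Mattila, P. (1995). \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press.
\item Oseledets, V. I. (1968). A multiplicative ergodic theorem. \emph{Trans. Moscow Math. Soc.} 19.
\item Peres, Y., K. Simon and B. Solomyak (2006). Absolute continuity for random iterated function systems with overlaps. \emph{J. London Math. Soc.} 74.
\item Peres, Y. and B. Solomyak (1996). Absolute continuity of Bernoulli convolutions, a simple proof. \emph{Math. Res. Lett.} 3.
\item Ryabko, B. (1984). Twice-universal coding. \emph{Problems of Information Transmission} 20.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{list}

\end{document}
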